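\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathfrak{d}}

\begin{document}

\title{Markowitz's problem without smoothness or convexity in wealth: the dual method under an idiosyncratic risk premium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study continuous-time mean-variance selection with bankruptcy prohibition in a complete market. The generator of the wealth equation is random, Lipschitz and convex in the portfolio. It need not be smooth, and it need not be convex in wealth. We assume that one component of the Brownian motion does not enter the coefficients and earns a marginal risk premium bounded away from zero. Under Slater's condition, an optimal portfolio adapted to the Brownian motion exists and is unique. It is characterized by the maximum principle together with a conservation law. The associated forward-backward equation, whose discontinuous coefficients are read as generalized gradients, is solvable on every horizon, and the conservation law makes its wealth and portfolio components unique. Examples show that neither half of the assumption on the premium, nor convexity in the portfolio, can be omitted.

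\section{Introduction}

For linear wealth equations, the continuous-time Markowitz problem is well understood. Zhou and Li \cite{ZL} solved it by linear-quadratic control, and Bielecki et al.\ \cite{BJPZ} handled bankruptcy prohibition by the dual method, in which one first chooses the terminal wealth and then replicates it.

Ji \cite{Ji} carried the dual method over to nonlinear wealth equations, using the terminal perturbations of El Karoui, Peng and Quenez \cite{EPQ2}. For a generator $f$ which is smooth and jointly convex in wealth and portfolio, he obtained a unique optimum and characterized it by a forward-backward stochastic differential equation (FBSDE). For nonsmooth $f$ this FBSDE has discontinuous coefficients, and he left its solution open. Several nonsmooth convex models have since been solved \cite{JS,JJS,GSX}. The results on discontinuous FBSDEs in \cite{CMY,LMT} do not apply here, because the forward diffusion coefficient is a discontinuous function of the backward integrand.

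Much less is known without convexity, although a bonus rate on large balances, or a fee rate that falls with the size of the account, already destroys it. Ji and Peng \cite{JP} derived a necessary condition. B\'en\'ezet, Chassagneux and Yang \cite{BCY} identified the value of a related hedging problem with that of a relaxation, for which they proved existence under convexity. The difficulty is real: a nonconvex generator can reward an instantaneous gamble, and then no optimal portfolio exists (Example 4.8).

We show that a risk premium can take the place of convexity in wealth. Let $f$ be Lipschitz and convex in the portfolio. Suppose that one Brownian component $B$ is \emph{idiosyncratic}, meaning that the coefficients do not depend on it, and that exposure to $B$ always earns a marginal premium of at least $\delta>0$. The coefficients may be arbitrary adapted functionals of the other components, and $\delta$ may be arbitrarily small. Under these assumptions, stated precisely as (H1)--(H6) below, we prove the following.

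\begin{enumerate}
\item The Markowitz problem has exactly one optimal portfolio (Theorem 4.5). Neither relaxed controls nor a larger filtration are needed.
\item The maximum principle becomes necessary and sufficient when one conservation law is added to it (Theorem 3.3 and Corollary 3.4).
\item The FBSDE of \cite{Ji}, written with generalized gradients, is solvable on every horizon. With the conservation law, its wealth and portfolio are unique (Theorem 4.6). Under a one-sided regularity condition the conservation law is automatic (Theorem 4.7).
\end{enumerate}

Along the way we show that every compactly supported distribution has a unique cheapest payoff in these nonconvex markets (Theorem 4.4). For linear markets this goes back to Dybvig \cite{Dy}. Xu, Xu and Zhou \cite{XXZ} posed the nonlinear problem and treated two special classes of generators.

Some of our tools have precedents. Gambles made in a short initial period appear in \cite{XXZ}, and relaxation in convex order in \cite{BS}. The conservation law is of Noether type; see \cite{DMTU} for such laws in stochastic control. It plays the role that the du Bois-Reymond condition plays for irregular Lagrangians \cite{AAB}. Lemma 4.2 is a coupling argument in the spirit of \cite{LR}, and Lemma 4.3 follows the local time approach to pathwise uniqueness \cite{LG}. To our knowledge, it is new that the conservation law implies optimality, and that optimality itself supplies the local time estimate.

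Section 2 sets up the problem. Section 3 characterizes optimality. Section 4 proves existence and uniqueness, solves the FBSDE and gives the counterexamples. Section 5 discusses the scope of the results, and two technical proofs are in the appendices.

\section{Problem formulation}

Let $W=(W^{\circ},B)$ be a $d$-dimensional Brownian motion on $[0,T]$, where $B$ is the last component and $W^\circ$ is absent if $d=1$. Let $\{\cF_t\}$ be its augmented filtration and $E_t=E[\,\cdot\,|\cF_t]$. We split vectors in the same way, $z=(z^\circ,z^B)$. We write $L^2=L^2(\Omega,\cF_T,P)$, with norm $\|\cdot\|$, and $M^2$ for the square integrable progressive processes. The constant $C$ may change from line to line.

\subsection{The wealth process}

Let $\pi$ be the amounts held in the stocks and $\sigma$ the volatility matrix, bounded and with bounded inverse. With $Z=\sigma'\pi$, the wealth satisfies
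\[
-dX_t=f(X_t,Z_t,t)\,dt-Z_t'\,dW_t. \tag{2.1}
\]
We also call $Z$ the portfolio. The generator $f$ is progressively measurable, and we assume:

\medskip
(H1) $|f(x,z,t)-f(\bar x,\bar z,t)|\le L(|x-\bar x|+|z-\bar z|)$;

(H2) $0\le f(0,0,t)\le L$;

(H3) $f$ is convex in $z$;

(H4) $f$ depends on $\omega$ only through the path of $W^\circ$, and for some $\delta>0$,
\[
f(x,(z^\circ,z^B+s),t)\le f(x,z,t)-\delta s,\qquad s\ge0 .
\]

The first half of (H4) is automatic for deterministic $f$. By rotating $W$, any fixed direction may serve as $B$.

\begin{example}
Let $r\le R$ be the lending and borrowing rates, $b$ the vector of appreciation rates, and $\theta=\sigma^{-1}(b-r\one)$. Let $A(x,t)$ be uniformly Lipschitz in $x$, with $A(0,t)=0$. Suppose that $r,R,b$ are bounded and that all coefficients are adapted to $W^\circ$. Then
\[
f(x,z,t)=-A(x,t)-\theta_t'z+(R_t-r_t)\big((\sigma_t^{-1}\one)'z-x\big)^+
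\]
satisfies (H1)--(H4) if the last components of $\theta$ and $\sigma^{-1}(b-R\one)$ are at least $\delta$. The usual model has $A=rx$. A bonus on wealth above $x_0>0$ gives $A=rx+r_1(x-x_0)^+$ with $r_1>0$, and then $f$ is neither smooth nor convex.
\end{example}

\subsection{Backward formulation of the problem}

We use the following standard facts about Lipschitz BSDEs \cite{EPQ1}. For $\xi\in L^2$ and $h\in M^2$, the equation
\[
-dX_t=[f(X_t,Z_t,t)+h_t]\,dt-Z_t'\,dW_t,\qquad X_T=\xi, \tag{2.2}
\]
has a unique square integrable solution. It is Lipschitz in $(\xi,h)$, and $X$ is increasing in $(\xi,h)$. We write $\Psi(\xi,h)=X_0$, and $(X^\xi,Z^\xi)$ for the solution with $h=0$. If $|\xi|\le m$, then $|X^\xi|\le C(m,L,T)$ and $\int_0^T|Z^\xi|^2dt$ has all moments. The equation also gives
\[
\|X^\xi_s-E_sX^\xi_t\|\le C(1+\|\xi\|)\sqrt{t-s},\qquad s\le t. \tag{2.3}
\]

A \emph{deflator} is a process of the form
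\[
dq_t=q_t(\beta_t\,dt+\gamma_t'\,dW_t),\qquad q_0=1,\qquad |\beta|\le L,\quad|\gamma|\le L. \tag{2.4}
\]
All moments of $\sup_tq_t$ and $\sup_tq_t^{-1}$ are bounded uniformly over deflators. For any two solutions of (2.2), difference quotients of $f$ define a deflator $\Gamma$ such that
\[
\Gamma_t(X^1_t-X^2_t)+\int_0^t\Gamma_s(h^1_s-h^2_s)\,ds\quad\text{is a martingale.} \tag{2.5}
\]
These facts also hold when the horizon is a stopping time.

Let $U=\{\xi\in L^2:\xi\ge0\}$. By (H2), $X^\xi\ge0$ for $\xi\in U$. For an initial wealth $y>0$ and a target mean $c>0$, the Markowitz problem with bankruptcy prohibition is therefore
\[
V(y)=\inf\{E\xi^2-c^2:\ \xi\in U,\ E\xi=c,\ X^\xi_0\le y\}. \tag{2.6}
\]
A $\xi$ satisfying these constraints is \emph{admissible}. As in \cite{Ji}, we impose Slater's condition and exclude the riskless case:

\medskip
(H5) some admissible $\xi^o$ has $X_0^{\xi^o}<y$;

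(H6) $y<X_0^c$.

\section{A sufficient and necessary condition for optimality}

For constants $\lambda\ge0$ and $a$, put
\[
g(x)=\tfrac12(x-a)^2,\qquad \cL(\xi)=Eg(\xi)+\lambda X_0^\xi,\qquad \xi\in U.
\]
By monotonicity of $X_0^\xi$,
\[
\cL(\xi)\ge \cL(\xi\wedge a^+)+\tfrac12\|(\xi-a^+)^+\|^2. \tag{3.1}
\]
Thus every minimizer of $\cL$ takes values in $[0,a^+]$. Although (2.6) is not convex, it has Lagrange multipliers.

\begin{lemma}
Assume (H1) and (H2).

(a) Let $\xi^1,\xi^2\in L^2$ and $p\in[0,1]$. There are events $A_\varepsilon$ such that, as $\varepsilon\downarrow0$, the payoffs $\xi_\varepsilon=\xi^1\one_{A_\varepsilon}+\xi^2\one_{A_\varepsilon^c}$ satisfy
\[
X_0^{\xi_\varepsilon}\to pX_0^{\xi^1}+(1-p)X_0^{\xi^2},\qquad E\varphi(\xi_\varepsilon)\to pE\varphi(\xi^1)+(1-p)E\varphi(\xi^2)
\]
for every Borel $\varphi$ of at most quadratic growth.

(b) Under (H5) and (H6), there are $\lambda\ge0$ and $a$ such that
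\[
\inf_U\cL=\tfrac12\big(V(y)+(c-a)^2\big)+\lambda y.
\]
If $\xi^*$ is optimal for (2.6), then it minimizes $\cL$, and $\lambda>0$, $a>0$, $X_0^{\xi^*}=y$.
\end{lemma}

\textbf{Proof.} (a) Take $A_\varepsilon\in\cF_\varepsilon$ of probability $p$. For integrable $\zeta$ we have $E_\varepsilon\zeta\to E\zeta$ in $L^1$, so $E[\zeta\one_{A_\varepsilon}]\to pE\zeta$. This gives the second limit. The first follows from (2.3) and $X_\varepsilon^{\xi_\varepsilon}=X_\varepsilon^{\xi^1}\one_{A_\varepsilon}+X_\varepsilon^{\xi^2}\one_{A_\varepsilon^c}$.

(b) By (a), the closure $\mathcal S$ of $\{(X_0^\xi,E\xi,E\xi^2):\xi\in U\}$ is convex. Hence
\[
v(\bar y,\bar c)=\inf\{s:(x,\bar c,s)\in\mathcal S\text{ for some }x\le\bar y\}
\]
is convex, nonnegative and nonincreasing in $\bar y$. Multiples of $\xi^o$ show that it is finite near $(y,c)$. We claim that
\[
v(y,c)=V(y)+c^2. \tag{3.2}
\]
The inequality $\le$ is clear. Conversely, take $(x,c,s)\in\mathcal S$ with $x\le y$ and move it slightly towards the triple of $\xi^o$. The new point has first coordinate less than $y$, and it is the limit of the triples of some $\xi_n\in U$. Then $c\xi_n/E\xi_n$ is admissible for large $n$, which proves (3.2).

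Let $(-2\lambda,2a)$ be a subgradient of $v$ at $(y,c)$. Then $\lambda\ge0$, and for $\xi\in U$,
\[
E\xi^2\ge V(y)+c^2-2\lambda(X_0^\xi-y)+2a(E\xi-c).
\]
This is the lower bound for $\inf\cL$. A minimizing sequence for (2.6) gives the upper bound. An optimal $\xi^*$ therefore minimizes $\cL$ and satisfies $\lambda(X_0^{\xi^*}-y)=0$. Since $E\xi^*>0$, we have $a>0$. If $\lambda=0$, then $\xi^*$ is constant, contrary to (H6). $\blacksquare$

\medskip
Let $\partial f(x,z,t)$ be Clarke's generalized gradient in $(x,z)$, that is, the convex hull of the limits of gradients at nearby points \cite{Cl}. By (H1), (H3) and (H4), each $(\beta,\gamma)\in\partial f(x,z,t)$ satisfies $|\beta|,|\gamma|\le L$ and
\[
f(x,\bar z,t)\ge f(x,z,t)+\gamma'(\bar z-z)\ \text{ for all }\bar z,\qquad \gamma^B\le-\delta. \tag{3.3}
\]
Let $\cD(\xi)$ be the set of deflators with $(\beta_t,\gamma_t)\in\partial f(X^\xi_t,Z^\xi_t,t)$, $dt\otimes dP$-a.e.

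\begin{lemma}
Assume (H1) and (H2). The set $\cD(\xi)$ is nonempty, convex, and compact for the weak topology of $(q_T,q)\in L^2\times M^2$. For $\eta\in L^2$ and $h\in M^2$,
\[
\limsup_{\varepsilon\downarrow0}\frac{\Psi(\xi+\varepsilon\eta,\varepsilon h)-\Psi(\xi,0)}{\varepsilon}\le\max_{q\in\cD(\xi)}E\Big[q_T\eta+\int_0^Tq_th_t\,dt\Big].
\]
\end{lemma}

The proof is in Appendix A. We combine this lemma with Fan's minimax theorem \cite{Fan}: $\inf_p\max_q=\max_q\inf_p$ for a real function which is convex in $p$ on a convex set, and affine and continuous in $q$ on a compact convex set.

\begin{theorem}
Assume (H1)--(H4) and let $\lambda,a>0$. Let $\xi\in U$, $(X,Z)=(X^\xi,Z^\xi)$ and $M_t=E_tg(\xi)$. Then $\xi$ minimizes $\cL$ if and only if some $q\in\cD(\xi)$ satisfies the maximum principle
\[
\xi=(a-\lambda q_T)^+ \tag{3.4}
\]
and the conservation law
\[
d\langle M,B\rangle_t=-\lambda q_tZ^B_t\,dt. \tag{3.5}
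\]
\end{theorem}

Identity (3.5) says that a shock to $B$ changes the expected loss only through wealth, at the marginal rate $-\lambda q$.

\medskip
\textbf{Proof.} In either direction $\xi$ is bounded. Write $d\langle M,B\rangle=N\,dt$. Call a process \emph{simple} if it is bounded, predictable and piecewise constant on a deterministic grid. For simple $k$, let
\[
W^k=\Big(W^\circ,\,B-\int_0^\cdot k\,dt\Big),\qquad \frac{dP^k}{dP}=\exp\Big(\int_0^Tk\,dB-\frac12\int_0^Tk^2dt\Big),
\]
and let $E^k$ be the expectation under $P^k$. Then $W^k$ is a $P^k$-Brownian motion. It generates $\{\cF_t\}$, since $B$ can be recovered from it one grid interval at a time. By (H4), $f$ is the same functional of $W^k$ as of $W$. So $(P^k,W^k)$ is a copy of the original market.

\emph{(1) Necessity.} Take a bounded $\eta\in U$ and a simple $k$, and set $\xi_\varepsilon=\xi+\varepsilon(\eta-\xi)$. In the market $(P^{\varepsilon k},W^{\varepsilon k})$, the payoff $\xi_\varepsilon$ is replicated by the solution $(X^\varepsilon,Z^\varepsilon)$ of the BSDE driven by $W$ with generator $f+\varepsilon kz^B$. This solution is square integrable under both measures. The infimum of $\cL$ is the same in both markets, so
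\[
\cL(\xi)\le E^{\varepsilon k}g(\xi_\varepsilon)+\lambda X_0^\varepsilon .
\]
Since $Z^\varepsilon\to Z$ in $M^2$, we have $X_0^\varepsilon=\Psi(\xi_\varepsilon,\varepsilon kZ^B)+o(\varepsilon)$. By convexity of $g$ and expansion of the density,
\[
E^{\varepsilon k}g(\xi_\varepsilon)\le Eg(\xi)+\varepsilon E[g(\eta)-g(\xi)]+\varepsilon E\int_0^TkN\,dt+o(\varepsilon).
\]
Lemma 3.2 now gives
\[
\max_{q\in\cD(\xi)}E\Big[g(\eta)-g(\xi)+\lambda q_T(\eta-\xi)+\int_0^Tk(N+\lambda qZ^B)\,dt\Big]\ge0 .
\]
By the minimax theorem, one $q$ works for all $(\eta,k)$. Taking $\eta=\xi$ and $\pm k$ gives (3.5). Taking $k=0$ and $\eta=x\one_A+\xi\one_{A^c}$, with $x\ge0$ rational and $A\in\cF_T$, shows that $\xi$ a.s.\ minimizes $g(x)+\lambda q_Tx$ over $x\ge0$. This is (3.4).

\emph{(2) Sufficiency.} By (3.1), it suffices to compare $\xi$ with a bounded $\eta\in U$. We run the strategy for $\eta$ on a shifted noise. Regard $(X^\eta,Z^\eta)$ as a nonanticipating functional of $W$, and let $(\tilde X,\tilde Z)$ be the same functional of $W^k$. Put $\Delta=\tilde X-X$, $t_i=iT/n$ and $K=2L/\delta$, and choose
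\[
k_t=K\operatorname{sgn}\Delta_{t_i},\qquad t_i<t\le t_{i+1}.
\]
This is a recursive definition, because $\Delta_{t_i}$ involves $k$ only up to $t_i$.

Under $P^k$, the pair $(\tilde X,\tilde Z)$ has the law of $(X^\eta,Z^\eta)$ and solves (2.1) with noise $W^k$. Write $f=f(X,Z,t)$ and $\tilde f=f(\tilde X,\tilde Z,t)$. Then
\begin{align*}
d\Delta&=(f-\tilde f-kZ^B)\,dt+(\tilde Z-Z)'dW^k,\\
dq&=q(\beta+k\gamma^B)\,dt+q\gamma'dW^k .
\end{align*}
By (3.5), $M$ has $P^k$-drift $-\lambda kqZ^B$. The terms in $kZ^B$ therefore cancel in the drift of $M-\lambda q\Delta$, which equals
\[
\lambda q\big[\tilde f-f-\gamma'(\tilde Z-Z)-\beta\Delta-\gamma^Bk\Delta\big].
\]
By (H1) and (3.3),
\begin{align*}
\tilde f-f-\gamma'(\tilde Z-Z)-\beta\Delta&\ge-2L|\Delta|,\\
-\gamma^B_tk_t\Delta_t&\ge\delta K|\Delta_t|-2LK|\Delta_t-\Delta_{t_i}|,\qquad t_i<t\le t_{i+1}.
\end{align*}
As $\delta K=2L$, the drift is at least $-2\lambda LKq_t|\Delta_t-\Delta_{t_i}|$. The local martingale part is a martingale by the moment bounds of Section 2. Also, (3.4) gives $M_T-\lambda q_T\Delta_T\le g(\tilde X_T)$. Hence
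\[
\cL(\eta)-\cL(\xi)\ge-2\lambda LK\,E^k\sum_i\int_{t_i}^{t_{i+1}}q_t|\Delta_t-\Delta_{t_i}|\,dt .
\]
The processes $X$ and $\tilde X$ are bounded and continuous. The $P^k$-law of $\tilde X$ does not depend on $n$, and all moments of $dP^k/dP$ are bounded in $n$. By the Cauchy--Schwarz inequality, the right side tends to $0$ as $n\to\infty$. $\blacksquare$

\medskip
\textbf{Remark.} The proof of sufficiency used nothing about $\beta$ except $|\beta|\le L$. The conservation law thus replaces the derivative of $f$ in wealth altogether.

\begin{corollary}
Assume (H1)--(H6). Then $\xi^*\in U$ is optimal for (2.6) if and only if $E\xi^*=c$, $X_0^{\xi^*}=y$, and (3.4)--(3.5) hold for some $\lambda,a>0$ and $q\in\cD(\xi^*)$.
\end{corollary}

\textbf{Proof.} Necessity follows from Lemma 3.1 and Theorem 3.3. Conversely, for admissible $\eta$ the inequality $\cL(\eta)\ge\cL(\xi^*)$ implies $E\eta^2\ge E(\xi^*)^2$. $\blacksquare$

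\section{Existence of the optimal solution}

We assume (H1)--(H4) until the examples at the end of the section. Without convexity, a weak limit of admissible payoffs need not be admissible. We show instead that minimizing wealth processes converge strongly.

For a law $\mu$ with finite second moment, let
\[
\cC(\mu)=\inf\{X_0^\xi:\xi\in L^2,\ \xi\sim\mu\}.
\]
Since $\cF_T$ is atomless, each $\xi\sim\mu$ is the quantile function $F_\mu^{-1}$ of some uniform variable. Changing the quantile function shows that $\cC$ is Lipschitz for the Wasserstein distance $\mathcal W_2$. By Lemma 3.1(a), $\cC$ is then convex under mixtures.

We need an auxiliary market. Adjoin an independent Brownian motion $\bar B$, let $\hat W=(W^\circ,B,\bar B)$, and set
\[
\hat f(x,z^\circ,\zeta,t)=f(x,(z^\circ,|\zeta|),t),\qquad\zeta\in\mathbb R^2 .
\]
Let $\hat X^\eta$ solve the BSDE with noise $\hat W$, generator $\hat f$ and terminal value $\eta$. A square integrable process with $-dY=F\,dt-\hat Z'd\hat W$ and $F\ge\hat f(Y,\hat Z,t)$ is a \emph{supersolution}. By comparison, it dominates the solution with the same terminal value. By (H4),
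\[
\hat f(x,z^\circ,\zeta,t)\le f(x,(z^\circ,\zeta_j),t),\qquad j=1,2, \tag{4.1}
\]
so ordinary wealth processes are supersolutions. The next lemma says that the auxiliary market nevertheless makes no distribution cheaper.

\begin{lemma}
Let $t<T$. Let $\eta$ be a square integrable function of $W|_{[0,t]}$ and of the increments of $\hat W$ on $[t,T]$. There are $\xi_n\in L^2$ such that $(W|_{[0,t]},\xi_n)$ has the law of $(W|_{[0,t]},\eta)$ and $X_t^{\xi_n}\to\hat X_t^\eta$ in $L^2$. In particular, for $t=0$, $\cC(\operatorname{law}\eta)\le\hat X_0^\eta$.
\end{lemma}

\textbf{Proof.} On $[t,T]$ the solution is adapted to the filtration generated by these same data, so $\hat X_t^\eta$ is $\cF_t$-measurable. Approximate its integrand in $M^2$ by a simple process $(z^\circ,\zeta)$, adapted to that filtration, on a grid $t=t_0<t_1<\cdots$. We may take it to vanish on $[t_0,t_1]$. Let $Y$ solve the forward equation with generator $\hat f$, this integrand, and $Y_t=\hat X_t^\eta$. Then $\|Y_T-\eta\|$ is as small as we wish.

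We now build a copy $\check B$ of the increments of $(B,\bar B)$ on the original space. The increments of $B$ on $[t_0,t_1]$ generate an atomless $\sigma$-field. So there are independent Brownian motions measurable with respect to it: a planar one $b^0$ on $[t_0,t_1]$, and a real one $b$ on $[t_1,T]$. Put $\check B=b^0$ on $[t_0,t_1]$. For $i\ge1$, evaluate the next value $\zeta_i$ of $\zeta$ on the path constructed up to $t_i$. Write $\zeta_i=|\zeta_i|u_i$ with $|u_i|=1$, and set
\[
d\check B=u_i\,dB+u_i^\perp\,db\quad\text{on }(t_i,t_{i+1}].
\]
Each step rotates a fresh pair of independent Brownian increments. Hence $\check B$ is a planar Brownian motion independent of $W^\circ$ and $\cF_t$.

Evaluate $Y,z^\circ,\zeta,\eta$ on this copy. Since $\zeta'd\check B=|\zeta|\,dB$, the process $Y$ solves (2.1) with portfolio $(z^\circ,|\zeta|)$. This portfolio is $\{\cF_s\}$-adapted, because it vanishes until $t_1$, when $b^0$ and $b$ are known. Thus $X_t^{Y_T}=\hat X_t^\eta$. The copy $\xi$ of $\eta$ has the required joint law, and $\|X_t^\xi-\hat X_t^\eta\|\le C\|Y_T-\xi\|$. $\blacksquare$

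\medskip
In the next two lemmas $|\xi^1|,|\xi^2|\le m$, and
\[
X^i=X^{\xi^i},\qquad\Delta=X^1-X^2,\qquad\bar X=\tfrac12(X^1+X^2).
\]
The first shows that two investors with different wealth can both start below their average wealth and end with less dispersion.

\begin{lemma}
There is $\kappa=\kappa(m,L,\delta,T)>0$ with the following property. For every $\{\cF_t\}$-stopping time $\tau\le T$ there are bounded payoffs $\eta^1,\eta^2$ in the auxiliary market such that
\begin{gather}
E_\tau[\varphi(\eta^1)+\varphi(\eta^2)]\le E_\tau[\varphi(\xi^1)+\varphi(\xi^2)]\quad\text{for all convex }\varphi, \tag{4.2}\\
\hat X_\tau^{\eta^i}\le\bar X_\tau-\kappa(T-\tau)\Delta_\tau^2,\qquad i=1,2. \tag{4.3}
\end{gather}
They depend on $\bar B$ only through its increments after $\tau$.
\end{lemma}

\textbf{Proof.} On $\{\Delta_\tau=0\}$ take $\eta^i=\xi^i$. By symmetry it remains to work on $\{\Delta_\tau>0\}$. Let $X^+=X^1$. Let $X^-$ be the functional $X^2$ evaluated on the noise in which the increments of $B$ after $\tau$ are replaced by those of $\bar B$. Then $X^-_\tau=X^2_\tau$, and by the strong Markov property $X^-_T$ and $\xi^2$ have the same law given $\cF_\tau$.

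After $\tau$, the $\hat W$-integrands of $X^+$ and $X^-$ have the form $(z^+,u^+,0)$ and $(z^-,0,u^-)$. By (H4) their drifts are $-f^\pm$, where $f^\pm=f(X^\pm,(z^\pm,u^\pm),t)$. Also $|X^+-X^-|\le D$ for some $D=D(m,L,T)$.

We transfer an amount $R$ from the first investor to the second. Let $k=(L+1)/\delta$ and $G=\kappa(T-\tau)\Delta_\tau^2$, with $\kappa TD\le1/4$. Define
\[
dR=kR\,(d\bar B-dB),\qquad R_\tau=\tfrac12\Delta_\tau-G\in[\tfrac14\Delta_\tau,\tfrac12\Delta_\tau].
\]
Let $S=X^+-X^--R$, and let $\vartheta$ be the first zero of $S$ after $\tau$, or $T$ if there is none. On $[\tau,\vartheta]$ we have $0<R\le D$ and $0\le S\le D$. For a constant $\alpha>0$ to be chosen, put
\[
H=\alpha(T-t)R\,(S+S^2),\qquad Y^+=X^+-R-H,\qquad Y^-=X^-+R .
\]
We check that $Y^\pm$ are supersolutions on $[\tau,\vartheta]$.

The process $Y^-$ has drift $-f^-$ and $\bar B$-integrand $u^-+kR$. By (4.1) and (H4), the value of $\hat f$ along $Y^-$ is at most $f^-+LR-\delta kR\le f^-$, as required.

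Let $b_H$ and $v_H$ be the drift and integrand of $H$. The process $X^+-R$ has $B$-integrand $u^++kR$. In the same way, the value of $\hat f$ along $Y^+$ is at most $f^+-R+LH+L|v_H|$. So we need
\[
b_H-LH-L|v_H|\ge-R. \tag{4.4}
\]
Let $v=(z^+-z^-,\,u^++kR,\,-u^--kR)$ be the integrand of $S$. It controls $u^+$ and $u^-$ separately, so the drift of $S$ satisfies $|f^+-f^-|\le C(1+|v|)$. It\^o's formula gives
\[
b_H-LH-L|v_H|\ge\alpha R\big[-C+(T-t)(|v|^2-C|v|)\big]\ge-\alpha C_1R,
\]
where $C_1$ depends only on $m,L,\delta,T$. Choosing $\alpha=1/C_1$ proves (4.4).

We have $H_\vartheta=0$. If $\vartheta<T$, then $Y^\pm_\vartheta=X^\mp_\vartheta$, and we continue with $Y^\pm=X^\mp$. These are supersolutions by (4.1). In all cases $\eta^1=Y^+_T$ and $\eta^2=Y^-_T$ lie between $X^-_T$ and $X^+_T$ and have the same sum. This gives (4.2).

Finally, $Y^-_\tau=\bar X_\tau-G$ and $Y^+_\tau=\bar X_\tau+G-H_\tau$, while $H_\tau\ge\alpha(T-\tau)\Delta_\tau^2/8$. Taking also $\kappa\le\alpha/16$ gives (4.3). $\blacksquare$

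\medskip
Write $\nu\preceq\mu$ if $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all convex $\varphi$. Define the \emph{defect} of the pair $\xi^1,\xi^2$ by
\[
\dd=\bar X_0-\inf\big\{\cC(\nu):\nu\preceq\tfrac12(\operatorname{law}\xi^1+\operatorname{law}\xi^2)\big\}.
\]
Convexity of $\cC$ gives $\dd\ge0$. Together with Lemma 4.1, it also shows that any auxiliary payoffs satisfying (4.2) in expectation obey
\[
\sum_{i=1}^2\big(X_0^i-\hat X_0^{\eta^i}\big)\le2\dd. \tag{4.5}
\]

\begin{lemma}
Along any uniformly bounded sequence of pairs with $\dd\to0$, we have $\Delta_t\to0$ in $L^2$ for every $t<T$.
\end{lemma}

\textbf{Proof.} Fix $t<T$. Constants may depend on $t$, but not on the pair or on $\varepsilon$ below. Lemma 4.2 with $\tau=0$ and (4.5) give $\kappa T\Delta_0^2\le\dd$.

For $\varepsilon=2^{-l}$, $l\ge1$, set $\tau_0=0$ and
\[
\sigma_j=\inf\{s\ge\tau_{j-1}:\Delta_s=0\}\wedge t,\qquad \tau_j=\inf\{s\ge\sigma_j:|\Delta_s|\ge\varepsilon\}\wedge t .
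\]
Let $I$ be the number of $j\ge1$ with $\tau_j<t$, and put
\[
n_\varepsilon=(\varepsilon I)\wedge1,\qquad O_\varepsilon=\frac1\varepsilon\int_0^T|\Delta_s|\one_{\{|\Delta_s|\le\varepsilon\}}\,ds\le T .
\]

\emph{Step 1: one crossing.} Fix $j$, and write $\sigma=\sigma_j$, $\tau=\tau_j$ and $G=\kappa(T-t)\varepsilon^2\one_{\{\tau<t\}}$. By (H1) and (H3), $\bar X$ solves (2.2) with some $h\ge-L|\Delta|/2$. Let $Y$ solve (2.1) on $[0,\tau]$ with $Y_\tau=\bar X_\tau-G$. By (2.5), for some deflator $\Gamma^j$,
\[
\bar X_\sigma-Y_\sigma\ge r_j:=\frac1{\Gamma^j_\sigma}E_\sigma\Big[\Gamma^j_\tau G-\frac L2\int_\sigma^\tau\Gamma^j_s|\Delta_s|\,ds\Big].
\]
Note that $r_j\le C$. On the event $\{r_j>0\}\in\cF_\sigma$ we have $\sigma<t$, hence $X^1_\sigma=X^2_\sigma=\bar X_\sigma$.

Let $\eta^i$ be the payoff of Lemma 4.2 on this event, and $\xi^i$ off it. These payoffs still satisfy (4.2). By (4.3) and comparison, $\hat X^{\eta^i}_\sigma\le X^i_\sigma-r_j^+$. Comparison and (2.5) on $[0,\sigma]$ then give deflators $\Lambda^i$ with
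\[
X_0^i-\hat X_0^{\eta^i}\ge E[\Lambda^i_\sigma r_j^+],\qquad i=1,2.
\]
By (4.5), $E[\Lambda^1_\sigma r_j^+]\le2\dd$. For any deflator $\Gamma$, it follows that
\[
E[\Gamma_\sigma r_j^+]\le\big(E[\Lambda^1_\sigma r_j^+]\big)^{1/2}\big(E[\Gamma_\sigma^2r_j^+/\Lambda^1_\sigma]\big)^{1/2}\le C\sqrt\dd. \tag{4.6}
\]

\emph{Step 2: few crossings.} The intervals $(\sigma_j,\tau_j]$ are disjoint. Let $\Gamma$ have the coefficients of $\Gamma^j$ on the $j$th of them, and zero coefficients elsewhere. Sum (4.6) over $j\le1/\varepsilon$ and divide by $\varepsilon$. Since $|\Delta|\le\varepsilon$ on these intervals,
\[
\kappa(T-t)\,E\big[n_\varepsilon\inf_s\Gamma_s\big]\le\tfrac L2E\big[O_\varepsilon\sup_s\Gamma_s\big]+C\varepsilon^{-2}\sqrt\dd .
\]
Applying the Cauchy--Schwarz inequality on both sides, we get
\[
(En_\varepsilon)^2\le C(EO_\varepsilon)^{1/2}+C\varepsilon^{-2}\sqrt\dd .
\]
Summing a geometric series gives $\sum_lO_{2^{-l}}\le2T$. So for each integer $p\ge1$ there is $l\in(p,2p]$ with $EO_{2^{-l}}\le2T/p$. For this choice,
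\[
\varepsilon\le2^{-p},\qquad (En_\varepsilon)^2\le Cp^{-1/2}+C16^p\sqrt\dd. \tag{4.7}
\]

\emph{Step 3: conclusion.} By (2.5), $\Lambda\Delta$ is a martingale for some deflator $\Lambda$. The sign of $\Delta$ does not change on $[\tau_j,\sigma_{j+1}]$. Hence $E[\Lambda_{\sigma_1}|\Delta_{\sigma_1}|]=|\Delta_0|$ and, for $j\ge1$,
\[
E\big[\Lambda_{\sigma_{j+1}}|\Delta_{\sigma_{j+1}}|\one_{\{\tau_j<t\}}\big]=\varepsilon E\big[\Lambda_{\tau_j}\one_{\{\tau_j<t\}}\big].
\]
If $|\Delta_t|>\varepsilon$, then $\sigma_{I+1}=t$. Summing over $j\le1/\varepsilon$ therefore gives
\[
E\big[\Lambda_t|\Delta_t|\one_{\{|\Delta_t|>\varepsilon,\ I\le1/\varepsilon\}}\big]\le|\Delta_0|+C(En_\varepsilon)^{1/2}.
\]
Also $P(I>1/\varepsilon)\le En_\varepsilon$ and $E\Lambda_t^{-1}\le C$. In (4.7), let first $\dd\to0$ and then $p\to\infty$. We obtain $\Delta_t\to0$ in probability, and in $L^2$ by boundedness. $\blacksquare$

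\begin{theorem}
Assume (H1)--(H4), and let $\mu$ be a compactly supported law. There is exactly one $\xi\sim\mu$ with $X_0^\xi=\cC(\mu)$. For some $q\in\cD(\xi)$, the distribution function $F$ of $q_T$ is continuous and
\[
\xi=F_\mu^{-1}(1-F(q_T)). \tag{4.8}
\]
\end{theorem}

\textbf{Proof.} The set $\mathcal K=\{\eta\in L^2:\operatorname{law}\eta\preceq\mu\}$ is convex, closed and uniformly bounded. Take a minimizing sequence $\xi_n$ for $X_0^\eta$ on $\mathcal K$ which converges weakly to some $\xi\in\mathcal K$. The defect of $(\xi_n,\xi_{n'})$ tends to $0$ as $n,n'\to\infty$. By Lemma 4.3, $X_t^{\xi_n}$ converges in $L^2$ for each $t<T$.

By (2.3) and weak convergence, the limit is within $C\sqrt{T-t}$ of $E_t\xi$, and so is $X_t^\xi$. Stability of the BSDE on $[0,t]$ gives
\[
\limsup_n|X_0^{\xi_n}-X_0^\xi|\le C\sqrt{T-t}.
\]
Letting $t\uparrow T$, we see that $\xi$ is a minimizer on $\mathcal K$. Two minimizers have defect $0$. Their wealth processes then agree on $[0,T)$, and at $T$ by continuity.

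Lemma 3.2 and the minimax theorem provide $q\in\cD(\xi)$ with $E[q_T(\eta-\xi)]\ge0$ for all $\eta\in\mathcal K$. By (3.3), $|\gamma|\ge\delta$. Appendix B shows that these two facts imply the continuity of $F$ and (4.8). In particular $\xi\sim\mu$, which proves the theorem. $\blacksquare$

\begin{theorem}
Assume (H1)--(H4).

(a) For all $\lambda,a>0$, the functional $\cL$ has a unique minimizer on $U$.

(b) If (H5) and (H6) also hold, problem (2.6) has a unique optimal terminal wealth $\xi^*$, and hence a unique optimal portfolio.
\end{theorem}

\textbf{Proof.} Let $\xi_n$ be a minimizing sequence for $\cL$. By (3.1), $(\xi_n-a^+)^+\to0$ in $L^2$. Along a subsequence, the laws of $\xi_n$ thus converge in $\mathcal W_2$ to some $\mu$ on $[0,a^+]$. Let $\xi$ be the payoff of Theorem 4.4 for $\mu$. Its first two moments are the limits of those of $\xi_n$, and
\[
X_0^\xi=\cC(\mu)\le\liminf_nX_0^{\xi_n}.
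\]
This gives existence in (a). For (b), take $\lambda,a$ from Lemma 3.1 and let $\xi_n$ be a minimizing sequence for (2.6). It is also minimizing for $\cL$, and the resulting $\xi$ is admissible and optimal.

Let $\xi^1,\xi^2$ both minimize $\cL$, with $\lambda>0$. Let $\nu\preceq\frac12(\operatorname{law}\xi^1+\operatorname{law}\xi^2)$. Then $\nu$ is carried by $[0,a]$, and
\[
\int g\,d\nu+\lambda\cC(\nu)\ge\tfrac12\big(\cL(\xi^1)+\cL(\xi^2)\big)\ge\int g\,d\nu+\lambda\bar X_0 .
\]
So the defect is $0$, and $\xi^1=\xi^2$ by Lemma 4.3 and continuity. Uniqueness in (b) follows by Lemma 3.1. $\blacksquare$

\medskip
We can now solve the FBSDE of \cite{Ji}. Its coefficients may jump in either direction as the wealth varies.

\begin{theorem}
Assume (H1)--(H4). For all $\lambda,a>0$, the system
\[
\left\{
\begin{array}{ll}
dq_t=q_t(\beta_t\,dt+\gamma_t'\,dW_t), & q_0=1,\\
(\beta_t,\gamma_t)\in\partial f(X_t,Z_t,t), & \\
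-dX_t=f(X_t,Z_t,t)\,dt-Z_t'\,dW_t, & X_T=(a-\lambda q_T)^+
\end{array}
\right. \tag{4.9}
\]
has a square integrable $\{\cF_t\}$-adapted solution which satisfies (3.5) with $M_t=E_tg(X_T)$. All such solutions have the same $(X,Z)$.

Under (H5) and (H6), one can choose $\lambda,a$ so that also $EX_T=c$ and $X_0=y$. For every such choice, $(X,Z)$ is the optimal wealth and portfolio of (2.6).
\end{theorem}

\textbf{Proof.} By Theorem 3.3, the terminal values of these solutions are exactly the minimizers of $\cL$. Apply Theorem 4.5 and Corollary 3.4. $\blacksquare$

\medskip
Uniqueness can fail without (3.5). Let $d=1$ and $f(x,z)=\int_0^x\one_A(s)\,ds-z$, where both $A$ and its complement have positive measure in every interval. Then $\partial f=[0,1]\times\{-1\}$ everywhere, so $\beta\equiv0$ and $\beta\equiv1$ give different solutions of (4.9). The following condition rules this out.

\medskip
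(H7) There is a constant $K$ such that, for all $(\beta,\gamma)\in\partial f(x,z,t)$ and all $u,v$,
\[
f(x+u,z+v,t)\ge f(x,z,t)+\beta u+\gamma'v-K|u|(|u|+|v|).
\]

It holds if $f=f_1+f_2$, where $f_1$ is jointly convex, and $f_2$ is convex in $z$ with a uniformly Lipschitz gradient.

\begin{theorem}
Assume (H1)--(H4) and (H7), and let $\lambda,a>0$. Then every solution of (4.9) satisfies (3.5). Thus (4.9) alone determines $(X,Z)$, and (3.5) may be deleted from Theorem 3.3 and Corollary 3.4.
\end{theorem}

\textbf{Proof.} Let $(q,X,Z)$ solve (4.9) and put $\xi=X_T$. For $\eta\in L^2$ with values in $[0,a]$, set $\Delta=X^\eta-X$, $\Theta=Z^\eta-Z$ and
\[
G_t(\eta)=E_t[g(\eta)-g(\xi)]+\lambda q_t\Delta_t .
\]
We first show that $G_t(\eta)\ge0$ for all $t$ and $\eta$, using two implications.

(i) Suppose $G_t(\eta)\ge\lambda bq_t\Delta_t^2$ for a constant $b>0$. It\^o's formula for $q\Delta$ and (H7) give, for $s\le t$,
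\[
G_s(\eta)\ge E_sG_t(\eta)-\lambda KE_s\int_s^tq|\Delta|(|\Delta|+|\Theta|)\,du .
\]
It\^o's formula for $q\Delta^2$ and Gronwall's lemma give, for $s\le u\le t$,
\[
E_s[q_u\Delta_u^2]+E_s\int_s^tq|\Theta|^2\,dr\le CE_s[q_t\Delta_t^2].
\]
So $G_s(\eta)\ge\lambda(b-C\sqrt{t-s})E_s[q_t\Delta_t^2]$. This is nonnegative when $t-s\le(b/C)^2$.

(ii) Suppose $t<T$ and $G_t(\eta)\ge0$ for all $\eta$. Apply Lemma 4.2 to the pair $(\eta,\xi)$ at time $t$. The payoffs $\eta^i$ take values in $[0,a]$. By Lemma 4.1, the hypothesis extends to them:
\[
E_t[g(\eta^i)-g(\xi)]+\lambda q_t(\hat X_t^{\eta^i}-X_t)\ge0,\qquad i=1,2.
\]
Adding these and using (4.2)--(4.3), we get $G_t(\eta)\ge2\lambda\kappa(T-t)q_t\Delta_t^2$.

At the terminal time,
\[
G_T(\eta)=\tfrac12\Delta_T^2+(\lambda q_T-a)^+\Delta_T\ge\frac{\lambda}{2a}q_T\Delta_T^2,
\]
because $\Delta_T=\eta\in[0,a]$ where $\lambda q_T>a$. By (i), $G\ge0$ on some interval $[T-h_0,T]$. Then (ii), and (i) with $b=2\kappa h_0$, extend this to $[0,T]$ in finitely many steps. In particular $\xi$ minimizes $\cL$.

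It remains to verify (3.5) for this $q$. Theorem 3.3 gives $\bar q\in\cD(\xi)$ satisfying (3.4) and (3.5), so it suffices to show that $q=\bar q$. What we have just proved applies to $\bar q$ as well.

Fix $t<T$ and let $A=\{q_t<\bar q_t\}$. Let $(\tilde q,\tilde X)$ be $(\bar q,X)$ evaluated on the noise $\tilde W$ in which the increments of $B$ after $t$ are replaced by those of $\bar B$. We claim that
\[
(\tilde q_s-q_s)(X_s-\tilde X_s)\ge0,\qquad s\ge t. \tag{4.10}
\]
Fix $s$, and apply $G_s\ge0$ to a countable dense family of payoffs which depend only on the increments of $W$ after $s$. This shows that, for almost every past up to $s$, the continuation of $\xi$ minimizes the Lagrangian on $[s,T]$ with multiplier $\lambda q_s$. The same holds for $\tilde X_T$ with multiplier $\lambda\tilde q_s$. By (H4), the two conditional problems have the same generator. Testing each minimizer in the other problem and adding gives (4.10).

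On $A$, let $\vartheta$ be the first time after $t$ at which $\tilde q=q$, or $T$ if there is none. By (4.10), $X-\tilde X\ge0$ on $[t,\vartheta]$, and it starts from $0$. As in Lemma 4.2, its drift is bounded by a constant times the sum of its absolute value and the norm of its integrand. After linearization it is a nonnegative martingale, so it vanishes on $[t,\vartheta]$.

Now change to an equivalent measure under which, after $t$, $B$ has drift $n$ and $\bar B$ has drift $-n$. By (3.3), $\log q$ then has drift at most $C-\delta n$, and $\log\tilde q$ has drift at least $\delta n-C$. Their volatilities remain bounded. If $P(A)>0$, then for large $n$ there is a part of $A$ of positive probability on which $\vartheta=T$ and $\lambda q_T<a<\lambda\tilde q_T$. There $X_T>0=\tilde X_T$, a contradiction. By symmetry and continuity, $q=\bar q$. $\blacksquare$

\medskip
We end with two examples concerning the hypotheses.

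\begin{example}
Existence can fail if either half of (H4) is omitted.
\end{example}

Let $d=1$, $\theta\ge0$, $\rho=\exp(-\theta W_T-\theta^2T/2)$ and $dQ=\rho\,dP$. Take $a=2$ and $\lambda=1$, and put
\[
s_1=e^{-T}\rho,\quad s_2=\rho,\quad\xi^i=(2-s_i)^+,\quad A_T=\frac1{s_2-s_1}\int_{s_1}^{s_2}(2-s)^+ds .
\]
Then $\xi^2\le A_T\le\xi^1$, with strict inequalities wherever $\xi^1\ne\xi^2$. Let $A_t=E^Q_tA_T$ and
\[
f(x,z,t)=-\theta z-(x-A_t)^+ .
\]
This satisfies (H1)--(H3). For $\theta=0$ it is deterministic but has no premium. For $\theta>0$ it has a premium but depends on $B$.

For $\xi\in U$, the process $D=X^\xi-A$ has $Q$-drift $D^+$. Let $\ell$ be its local time at $0$. Tanaka's formula for $e^{-t}D^+-D^-$ gives
\[
\cL(\xi)=A_0+E\min_{i=1,2}\big[g(\xi)+s_i(\xi-A_T)\big]+\tfrac12E^Q\int_0^T(1-e^{-t})\,d\ell_t .
\]
The function $s\mapsto\min_{x\ge0}[g(x)+sx]$ has derivative $(2-s)^+$. By the choice of $A_T$, the two brackets therefore have the same minimum, attained at $\xi^1$ and $\xi^2$ respectively. For $\xi=\xi^1$ or $\xi^2$, the sign of $D$ is constant and $\ell=0$, so both minimize $\cL$.

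Any minimizer must then have $\ell=0$. In that case $e^{-t}D^+$ and $D^-$ are $Q$-martingales, and one of them starts at $0$ and vanishes. So $\xi^1$ and $\xi^2$ are the only minimizers.

Let $y$ be the average of their initial costs, and $c$ the average of their means. Then (H5) holds. For $\theta>0$, this is because $X_0^\xi\le E[\rho\xi]$ and $\operatorname{ess\,inf}\rho=0$. For $\theta=0$, apply Lemma 3.1(a) to the constants $\xi^1+\frac12$ and $\xi^2-\frac12$, with $p=\frac12$.

By Lemma 3.1(a) and (3.2), $V(y)+c^2\le\frac12E[(\xi^1)^2+(\xi^2)^2]$. An optimal solution of (2.6) would therefore minimize $\cL$. But $E\xi^2<c<E\xi^1$, so there is none. In particular the constant $c$ is not admissible, and (H6) holds too.

\begin{example}
Uniqueness can fail if (H3) is omitted.
\end{example}

Let $d=2$, $f(z)=-|z_1|-z_2$ and $0<y<c$. Then $f\ge-\sqrt2|z|$, which is the auxiliary generator of the one-stock linear market with premium $\sqrt2$. By Lemma 4.1, $V(y)$ is at least the optimal variance in that market. On the other hand, $f\le\mp z_1-z_2$. These two linear markets have that same optimal variance. Their optimal payoffs are nonconstant functions of $W_2(T)+W_1(T)$ and of $W_2(T)-W_1(T)$ respectively. Both are optimal for $f$, and they are different.

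\section{Concluding remarks}

Under (H1)--(H6), the dual method gives existence, uniqueness and an exact characterization of the optimum, with no smoothness and no convexity in wealth. The premium enters the two main arguments in the same way. Between two wealth levels at distance $|\Delta|$, nonconvexity costs at most a multiple of $L|\Delta|$ per unit time. An extra position of order $L|\Delta|/\delta$ in the idiosyncratic risk pays for it.

Our assumptions do not contain those of \cite{Ji}, where (H4) is not needed and $f(0,0,\cdot)$ may be unbounded. Generators of superlinear growth are not covered. We also do not know whether the conservation law is automatic for generators with finitely many concave kinks, such as the bonus rate in Example 2.1.

\section*{Appendix A}

\textbf{Proof of Lemma 3.2.} Let $(X,Z)=(X^\xi,Z^\xi)$, and let $\mathcal N_t$ be the closed convex cone generated by $\{1\}\times\partial f(X_t,Z_t,t)$. A process
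\[
q=1+\int_0^\cdot b\,dt+\int_0^\cdot v'dW
\]
belongs to $\cD(\xi)$ exactly when $(q,b,v)\in\mathcal N$ a.e. Indeed, such a process solves a linear equation with bounded coefficients, and so it is positive. The corresponding pairs $(b,v)$ form a bounded closed convex subset of $M^2$, and $(q_T,q)$ is a continuous affine function of $(b,v)$. This gives convexity and weak compactness.

Let $\varepsilon_n\downarrow0$ realize the upper limit, and let $(X^n,Z^n)$ solve (2.2) with data $(\xi+\varepsilon_n\eta,\varepsilon_nh)$. We may assume that $(X^n,Z^n)\to(X,Z)$ a.e. By Lebourg's mean value theorem \cite[Theorem 2.3.7]{Cl} and measurable selection,
\[
f(X^n,Z^n,t)-f(X,Z,t)=\beta^n(X^n-X)+(\gamma^n)'(Z^n-Z),
\]
where $(\beta^n,\gamma^n)$ is progressive and belongs to $\partial f$ at a point of the segment between the two arguments. For the corresponding deflator $q^n$, It\^o's formula shows that the difference quotient equals $E[q^n_T\eta+\int_0^Tq^nh\,dt]$.

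Along a subsequence, $(q^n,q^n\beta^n,q^n\gamma^n)$ converges weakly in $M^2$ to some $(q,b,v)$, and $q^n_T$ converges weakly to $q_T$. By Mazur's lemma, convex combinations of the tails of this sequence converge a.e. Fix $r>0$. The map $\partial f$ is upper semicontinuous in $(x,z)$ \cite[Proposition 2.1.5]{Cl}. So at almost every $(t,\omega)$, the pair $(\beta^n,\gamma^n)$ eventually lies in the closed $r$-neighbourhood of $\partial f(X,Z,t)$. Hence $(q,b,v)$ lies in the cone over this convex set. Letting $r\downarrow0$ gives $q\in\cD(\xi)$, which proves the remaining assertions. $\blacksquare$

\section*{Appendix B}

\textbf{Completion of the proof of Theorem 4.4.} We first show that $q_T$ has no atoms. Fix $s>0$ and put $J=\log(q_T/s)$. Since $\delta\le|\gamma|\le L$ and $|\beta|\le L$, for $t$ close to $T$ we have
\[
E_t(J-E_tJ)^2\ge\tfrac14\delta^2(T-t),\qquad E_t(J-E_tJ)^4\le C(T-t)^2 .
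\]
Hence $E_tJ^4\le C(E_tJ^2)^2$. By the Cauchy--Schwarz inequality,
\[
P(q_T\ne s\,|\,\cF_t)\ge(E_tJ^2)^2/E_tJ^4\ge1/C.
\]
Letting $t\uparrow T$, martingale convergence gives $P(q_T=s)=0$.

Thus $\upsilon=1-F(q_T)$ is uniform, and $\bar\xi=F_\mu^{-1}(\upsilon)$ belongs to $\mathcal K$. For $u\in(0,1)$ and $x=F_\mu^{-1}(u)$, the convex order gives
\[
E[\xi\one_{\{\upsilon\le u\}}]\ge xu-E(x-\xi)^+\ge xu-E(x-\bar\xi)^+=E[\bar\xi\one_{\{\upsilon\le u\}}].
\]
On the other hand,
\[
0\ge E[q_T(\xi-\bar\xi)]=\int_0^\infty E\big[(\xi-\bar\xi)\one_{\{\upsilon\le1-F(s)\}}\big]\,ds .
\]
The integrand is continuous and nonnegative, so it vanishes. As $1-F$ takes every value in $(0,1)$, we get $E[\xi\,|\,\upsilon]=\bar\xi$. Since $E\xi^2\le E\bar\xi^2$, it follows that $\xi=\bar\xi$. $\blacksquare$

\end{document}
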